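\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}_{\RR^n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{The exact lower Lipschitz bound for saturated measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the frame coefficients of vectors in the unit ball of $\RR^n$ are clipped at level $\lambda$, and let $A$ be the least lower frame bound of an unsaturated subcollection. Freeman and Haider proved that the clipped measurement map has lower Lipschitz bound $\min\{\frac12\sqrt A,\lambda\}$, and they asked for the best bound in terms of $A$ and $\lambda$. We determine this bound exactly, for all $A,\lambda>0$ and all $n\geq2$. It equals $\sqrt{A/2}$ when $A\leq8\lambda^2$, and it is asymptotic to $(1.310\ldots)\,\lambda^{1/2}A^{1/4}$ as $A/\lambda^2\to\infty$.
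\end{abstract}
\end{frontmatter}

\section{Introduction}

A sensor that is driven beyond its range reports the end of that range instead of the true value. Redundant measurements can make up for this loss, since a signal may still be determined by the sensors that did not saturate. These sensors also govern how well the signal can be told apart from nearby signals. Two distant signals, however, may saturate entirely different sensors. We ask exactly how much stability can be lost in passing from nearby signals to arbitrary ones.

Let $(\phi_i)_{i\in I}$ be a finite frame for $\RR^n$, let $\BB$ be the closed unit ball, and let $\lambda>0$. With $\sigma_\lambda(t)=\operatorname{sign}(t)\min\{|t|,\lambda\}$, the \emph{saturated measurement operator} and its \emph{optimal lower Lipschitz bound} are
\[
S_\lambda(x)=\big(\sigma_\lambda(\ip{x}{\phi_i})\big)_{i\in I},
\qquad
\kappa_L=\inf_{\substack{x,y\in\BB\\x\neq y}}\frac{\|S_\lambda(x)-S_\lambda(y)\|}{\|x-y\|}.
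\]
We call $\phi_i$ \emph{unsaturated} at $x$ if $|\ip{x}{\phi_i}|\leq\lambda$. Let $A_\lambda(x)$ be the optimal lower frame bound of the vectors that are unsaturated at $x$, and put $A_\lambda=\min_{x\in\BB}A_\lambda(x)$. Part (ii) of the main theorem of Freeman and Haider \cite[Theorem 1]{FH} says that if $S_\lambda$ is one-to-one on $\BB$, then
\begin{equation}\label{eq:FH}
\min\big\{\tfrac12\sqrt{A_\lambda},\lambda\big\}\leq\kappa_L\leq\sqrt{A_\lambda}.
\end{equation}
The upper bound is attained whenever no measurement saturates. Finding the function of $A_\lambda$ and $\lambda$ that belongs on the left is Problem 3.7 of \cite{FH}.

To state the answer, write a number $a>1$ as $a=\coth\tau$. For an integer $k\geq1$ and $k\tau\leq T\leq(k+2)\tau$, set
\[
E_a(k,T)=k\coth^2T+\frac12\left(\frac{\sinh(T+\tau)-\sinh((k+1)\tau)}{\sinh\tau\,\sinh T}\right)^2 .
\]
Define $F(a)=a^2/2$ for $0<a\leq1$, and
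\begin{equation}\label{eq:F}
F(a)=\min\Big\{\frac{a^2}{2},\ \min_{k\geq1}\ \min_{k\tau\leq T\leq(k+2)\tau}E_a(k,T)\Big\}\quad\text{for }a>1.
\end{equation}
As $E_a(k,T)>k$, evaluating $F$ takes only finitely many minimizations in one variable.

\begin{tcolorbox}[title={\textbf{Theorem 1 (The exact lower Lipschitz bound).}}]
\itshape
Let $f(A,\lambda)=\lambda\,F(\sqrt A/\lambda)^{1/2}$.

\medskip
(i) For every finite frame for $\RR^n$ and every $\lambda>0$ such that $S_\lambda$ is one-to-one on $\BB$,
\[
\kappa_L\geq f(A_\lambda,\lambda).
\]
(ii) For all $n\geq2$ and $A,\lambda>0$, the infimum of $\kappa_L$ over all finite frames for $\RR^n$ with $A_\lambda=A$ equals $f(A,\lambda)$.

\medskip
(iii) We have $f(A,\lambda)=\sqrt{A/2}$ if $A\leq8\lambda^2$, and $f(A,\lambda)<\sqrt{A/2}$ if $A\geq9\lambda^2$. For $A\geq8\lambda^2$,
\[
\sqrt2\,\lambda\sqrt A\leq f(A,\lambda)^2\leq1.78\,\lambda\sqrt A,
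\]
and as $A/\lambda^2\to\infty$,
\[
\frac{f(A,\lambda)^2}{\lambda\sqrt A}\longrightarrow C:=\min_{t>0}\,t\coth^2t=1.716\ldots
\]
\end{tcolorbox}

In particular, we obtain the closed-form estimate
\begin{equation}\label{eq:closed}
\kappa_L\geq\min\Big\{\sqrt{A_\lambda/2},\ (2\lambda^2A_\lambda)^{1/4}\Big\},
\end{equation}
which is within a factor $1.13$ of $f(A_\lambda,\lambda)$. It exceeds the lower bound in \eqref{eq:FH} by a factor of at least $\sqrt2$ for all values of the parameters, and by an unbounded factor as $A_\lambda/\lambda^2\to\infty$. We do not treat the part of \cite[Theorem 1]{FH} on ReLU layers.

The frame theoretic study of saturation began with Alharbi et al.\ \cite{AFGJR}, who characterized injectivity and proved stability above the critical saturation level by a compactness argument. Random saturated measurements are studied in \cite{FL,FN,LBDB}, and Abdalla, Freeman, Ramos and Taylor \cite{AFRT} found the sharp order in $\lambda$ of the stability constant for vectors drawn uniformly from a sphere. For arbitrary frames, \eqref{eq:FH} is the best earlier bound that we have found in the literature.

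Our proof builds on three earlier ideas. From \cite[Theorem 3.5]{FH} we take the separate treatment of the coordinates that saturate with opposite signs at two inputs $x$ and $y$. That proof uses the frame inequality only at the midpoint of $x$ and $y$. We use it along a whole path, as Puthawala et al.\ \cite{PKLDH} did with the line segment for ReLU layers. Our path is an elliptic arc, parametrized so that the time needed to cross the strip $\{z:|\ip{z}{\phi_i}|\leq\lambda\}$ depends only on the width of the strip in the direction $y-x$. Choosing a measure that sees only the width of a strip is a classical device from Tarski's plank problem; see \cite{V}.

Section \ref{sec:2} introduces the arc and collects the estimates in one variable that we need. In Section \ref{sec:3} we prove a bound for a given pair of inputs, deduce the global bound (Corollary \ref{cor:lower}), and construct frames that match it (Proposition \ref{prop:sharp}).

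\section{Saturated measurements along an arc}\label{sec:2}

\subsection{Frames and injectivity}

The optimal lower frame bound of a finite collection $(\phi_i)_{i\in J}$ in $\RR^n$ is the largest $A\geq0$ such that $\sum_{i\in J}\ip{z}{\phi_i}^2\geq A\|z\|^2$ for all $z\in\RR^n$. It is the least eigenvalue of the frame operator $\sum_{i\in J}\phi_i\phi_i^{\top}$, and the collection is a frame when it is positive. Vectors may be repeated. The characterization in \cite[Theorem 2.1]{AFGJR} can be stated as follows.

\begin{theorem}[Alharbi et al., 2024]
The operator $S_\lambda$ is one-to-one on $\BB$ if and only if $A_\lambda>0$.
\end{theorem}

Dividing the frame and the saturation level by $\lambda$ divides $\kappa_L$ by $\lambda$ and $A_\lambda$ by $\lambda^2$. We therefore assume in all proofs that $\lambda=1$, and we write $S=S_1$, $\sigma=\sigma_1$ and $a=\sqrt{A_1}>0$.

\subsection{An arc between two inputs}

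\begin{lemma}\label{lem:arc}
Let $x,y\in\BB$ and $T>0$ satisfy $2\tanh T\leq\|x-y\|$. Put
\[
u=\frac{y-x}{2\tanh T},\qquad v=\frac{\cosh T}{2}(x+y),\qquad
\gamma(t)=\frac{(\sinh t)\,u+v}{\cosh t}.
\]
Then $\gamma(-T)=x$, $\gamma(T)=y$, and $\gamma(t)\in\BB$ for $|t|\leq T$.
\end{lemma}

\begin{proof}
The values at $\pm T$ are immediate. As $\|u\|\geq1$, the polynomial $p(r)=\|ru+v\|^2-1-r^2$ is convex. We have $p(\sinh t)=(\|\gamma(t)\|^2-1)\cosh^2t$. Thus $p\leq0$ at $\pm\sinh T$, and hence between these points.
\end{proof}

\begin{lemma}\label{lem:strip}
Let $b=\coth\tau>1$, and write $c\in\RR$ as $c=-\sinh\mu/\sinh\tau$. Then
\begin{equation}\label{eq:strip}
b\sinh t+c\pm\cosh t=\frac{\sinh(t\pm\tau)-\sinh\mu}{\sinh\tau}.
\end{equation}
Consequently $(b\sinh t+c)/\cosh t$ is less than $-1$ for $t<\mu-\tau$, lies in $[-1,1]$ for $|t-\mu|\leq\tau$, and is greater than $1$ for $t>\mu+\tau$.
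\end{lemma}

\begin{proof}
The identity is the addition formula for $\sinh$. The rest follows because $\sinh$ is increasing.
\end{proof}

The next function will measure the contribution of a coordinate that becomes unsaturated at time $T-g$. For fixed $T>0$ and for $b\geq0$, let
\begin{equation}\label{eq:delta}
\delta_b(g)=\frac{b\,[\sinh T-\sinh(T-g)]+[\cosh T-\cosh(T-g)]}{\cosh T},\quad 0\leq g\leq2T.
\end{equation}
Both brackets are non-negative. If $b=\coth\tau>1$, then
\begin{equation}\label{eq:delta2}
\delta_b(g)=\frac{\sinh(T+\tau)-\sinh(T+\tau-g)}{\sinh\tau\,\cosh T},
\end{equation}
and therefore
\begin{equation}\label{eq:E}
E_b(k,T)=\frac{4k+2\,\delta_b(T-k\tau)^2}{4\tanh^2T}.
\end{equation}

\begin{lemma}\label{lem:delta}
Let $b=\coth\tau>1$ and $T>0$.
\begin{enumerate}[(i)]
\item If $\tau\leq T$, then $\delta_b(2\tau)=2$, and $\delta_b(g)\geq g/\tau$ for $0\leq g\leq2\tau$.
\item If $T+\tau\leq1.76$, then $\delta_b^2$ is increasing and convex on $[0,2T]$.
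\item If $\tau\leq T$ and $T+\tau\leq2.1$, then $\delta_b(g)^2\geq2g/\tau-1$ on $[0,2T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $U=T+\tau$ and $s=U-g$, so that $|s|\leq U$. By \eqref{eq:delta2}, $\delta_b(g)$ is a positive constant times $\sinh U-\sinh s$. In particular, it increases with $g$.

(i) Formula \eqref{eq:delta2} gives $\delta_b(0)=0$ and $\delta_b(2\tau)=2$. For $g\leq2\tau$ we have $s\geq0$, so $\delta_b$ is concave on $[0,2\tau]$.

(ii) The second derivative of $(\sinh U-\sinh s)^2$ is
\[
2\,(1+2\sinh^2s-\sinh U\sinh s).
\]
This is positive because $0<\sinh U\leq\sinh1.76<2\sqrt2$.

(iii) For $g\leq2\tau$ we use (i) and $(g/\tau)^2\geq2g/\tau-1$. For $g\geq2\tau$ it suffices to show that $\delta_b(g)^2/g$ is non-decreasing, as its value at $2\tau$ is $2/\tau$. This amounts to
\[
\sinh U-\sinh s\leq2(U-s)\cosh s,
\]
which says that the mean of $\cosh$ over $[s,U]$ is at most $2\cosh s$. As $|s|\leq U$, the mean can only grow when $U$ is increased, so we may take $U=2.1$. If $s\leq0$, the mean is at most $\sinh(2.1)/2.1<2$. If $s\geq1$, then $\cosh t\leq e^{t-s}\cosh s$ for $t\geq s$, so the mean is at most $\frac{e^{1.1}-1}{1.1}\cosh s<2\cosh s$. Finally, if $0\leq s\leq1$, then
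\begin{align*}
\sinh s+2(2.1-s)\cosh s&\geq s+(2.1-s)(2+s^2)\\
&\geq4.2-s(1-s)^2\geq4.2-\tfrac4{27},
\end{align*}
and this exceeds $\sinh2.1=4.021\ldots$
\end{proof}

\subsection{The size of $F$}

Let $H(t)=t\coth^2t$ for $t>0$. Then $H(t)>1/t$, and $H$ is convex because
\[
H''(t)=\frac{4\coth t\,(t\coth t-1)}{\sinh^2t}+\frac{2t}{\sinh^4t}>0.
\]
Its minimum $C=1.716\ldots$ is attained at the positive solution $t_*=1.088\ldots$ of $\sinh2t=4t$.

\begin{lemma}\label{lem:F}
If $b=\coth\tau\geq2\sqrt2$, then $\tau<0.37$ and
\begin{equation}\label{eq:Fbounds}
\sqrt2\,b\leq F(b)\leq\frac{1.78}{\tau}-0.64.
\end{equation}
In particular, $F(2\sqrt2)=4$. Moreover, $F(b)/b\to C$ as $b\to\infty$.
\end{lemma}

\begin{proof}
We have $\coth0.37<2\sqrt2$, so $\tau<0.37$. As $t\coth t$ is increasing, also $b\tau<1.05$.

\emph{The lower bound.} Since $b^2/2\geq\sqrt2\,b$, we need only bound $E=E_b(k,T)$. Write $T=(k+s)\tau$ with $0\leq s\leq2$. By \eqref{eq:E} and Lemma \ref{lem:delta}(i),
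\begin{equation}\label{eq:Elower}
\tau E\geq\frac{k+s^2/2}{k+s}\,H(T).
\end{equation}
If $k\geq3$, the fraction is at least $0.87$, because $0.13k+s^2/2-0.87s\geq0.39-0.87^2/2>0$. Hence $E\geq(0.87\cdot1.71/1.05)\,b>\sqrt2\,b$.

For $k\in\{1,2\}$, put $d=1/\sinh T$ and $M_k=\sinh((k+1)\tau)/\sinh\tau$. Then
\[
E=k+kd^2+\tfrac12z^2,\qquad\text{where }z=b+\coth T-M_kd.
\]
Since $\coth T=\sqrt{1+d^2}\geq0.8+0.6d$, we have $z+(M_k-0.6)d\geq b+0.8$. The Cauchy--Schwarz inequality now gives
\[
E\geq k+\frac{k\,(b+0.8)^2}{2k+(M_k-0.6)^2}.
\]
Here $M_1=2\cosh\tau$, $M_2=4\cosh^2\tau-1$, and $\cosh^2\tau=b^2/(b^2-1)\leq8/7$. There are three cases.
\begin{itemize}
\item If $k=1$, then $E-\sqrt2\,b\geq1+(b+0.8)^2/4.37-\sqrt2\,b$. The right side is positive at $b=2\sqrt2$ and increases from there on.
\item If $k=2$ and $b\leq3$, then $E-\sqrt2\,b\geq2+(b+0.8)^2/6.415-\sqrt2\,b$. The right side decreases on $[2\sqrt2,3]$ and is positive at $b=3$.
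\item If $k=2$ and $b\geq3$, then $M_2\leq3.5$, so
\[
E\geq2+(b+0.8)^2/6.205\geq2+\sqrt2\,(b+0.8)-3.1025>\sqrt2\,b.
\]
\end{itemize}
This proves the lower bound. Together with $F(b)\leq b^2/2$, it gives $F(2\sqrt2)=4$.

\emph{The upper bound.} Let $j=\lfloor1.16/\tau\rfloor\geq3$ and $T=j\tau$, so that $0.87\leq T\leq1.16$. By \eqref{eq:delta2},
\[
\delta_b(\tau)=1+\tanh T\,\tanh(\tau/2)\leq1+0.822\cdot0.185<\sqrt{4/3}.
\]
Hence $F(b)\leq E_b(j-1,T)\leq(j-\frac13)\coth^2T$. With $\theta=1/j$, this reads
\[
\tau F(b)+0.64\,\tau\leq(1-\theta/3)H(T)+0.64\,\theta T.
\]
The right side is affine in $\theta\in[0,\frac13]$ and convex in $T\in[0.87,1.16]$, so it is largest at a corner of this rectangle. Since $H(0.87)<1.769$ and $H(1.16)<1.721$, all four corner values are less than $1.78$.

\emph{The limit.} As $b\to\infty$, we have $\tau\to0$ and $b\tau\to1$. Choosing $k$ with $k\tau\to t_*$ gives $\tau F(b)\leq\tau E_b(k,k\tau)=H(k\tau)\to C$. Conversely, $s^2/2\geq s-\frac12$ and \eqref{eq:Elower} give $\tau E_b(k,T)\geq(1-\frac{\tau}{2T})H(T)$. This is at least $(1-\frac12\sqrt\tau)\,C$ if $T\geq\sqrt\tau$, and at least $1/(2\sqrt\tau)$ if $\tau\leq T<\sqrt\tau$. As $\tau b^2/2\to\infty$, we conclude that $\tau F(b)\to C$.
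\end{proof}

\section{Exact lower Lipschitz bounds}\label{sec:3}

\subsection{Stability for arbitrary frames}

As in \cite{FH}, let $I^\Delta(x,y)$ be the set of $i\in I$ for which one of $\ip{x}{\phi_i}$ and $\ip{y}{\phi_i}$ is less than $-1$ and the other is greater than $1$. Each such coordinate contributes $4$ to $\|S(x)-S(y)\|^2$. The next theorem shows that each of them can account for time at most $2\tau$ along the arc, and that the remaining time has to be paid for by the other coordinates. We write $r_+=\max\{r,0\}$.

\begin{theorem}\label{thm:pair}
Let $x,y\in\BB$, $T>0$ and $b=\coth\tau>1$ satisfy
\begin{equation}\label{eq:adm}
2\tanh T\leq\|x-y\|,\qquad2b\tanh T\leq a\|x-y\|.
\end{equation}
Assume that $H(t)\leq H(\tau)$ whenever $\tau<t<T$. Let $\chi$ be a convex non-decreasing function on $[0,2T]$ with $0\leq\chi\leq\delta_b^2$. Then, with $k=|I^\Delta(x,y)|$,
\[
\|S(x)-S(y)\|^2\geq4k+2\chi\big((T-k\tau)_+\big).
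\]
\end{theorem}

\begin{proof}
Take $u,v,\gamma$ from Lemma \ref{lem:arc}, and put $b_i=\ip{u}{\phi_i}$ and $c_i=\ip{v}{\phi_i}$. Changing the signs of some frame vectors, we may assume that $b_i\geq0$, that is, $\ip{x}{\phi_i}\leq\ip{y}{\phi_i}$ for all $i$. Let
\begin{gather*}
d_i=\sigma(\ip{y}{\phi_i})-\sigma(\ip{x}{\phi_i}),\qquad w_i=\min\{1,b_i^2/b^2\},\\
J_i=\{t\in[-T,T]:|b_i\sinh t+c_i|\leq\cosh t\}.
\end{gather*}
Thus $J_i$ is the set of times at which $\phi_i$ is unsaturated. For $|t|\leq T$, the frame inequality at $\gamma(t)\in\BB$ and \eqref{eq:adm} give $\sum_ib_i^2\one_{J_i}(t)\geq a^2\|u\|^2\geq b^2$. Hence
\begin{equation}\label{eq:cover}
\sum_{i\in I}w_i\one_{J_i}(t)\geq1\quad\text{for all }|t|\leq T.
\end{equation}

We first consider $i\in I^\Delta(x,y)$. Here $d_i=2$ and $2b_i\tanh T=\ip{y-x}{\phi_i}>2$, so $b_i=\coth\tau_i$ for some $0<\tau_i<T$. By Lemma \ref{lem:strip}, the length of $J_i$ is at most $2\tau_i$. If $\tau_i\leq\tau$, then $w_i\tau_i\leq\tau$. If $\tau_i>\tau$, then $w_i\tau_i=H(\tau_i)/b^2\leq H(\tau)/b^2=\tau$. Therefore
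\begin{equation}\label{eq:cross}
w_i|J_i|\leq2\tau\quad\text{for all }i\in I^\Delta(x,y).
\end{equation}

We split the indices $i\notin I^\Delta(x,y)$ with $J_i\neq\emptyset$ into the set $R$ of those with $\ip{y}{\phi_i}\leq1$ and the set $L$ of the others. Every $i\in L$ satisfies $\ip{x}{\phi_i}\geq-1$. For $i\in R$, let $q_i=\min J_i$ and $g_i=T-q_i$. We claim that
\begin{equation}\label{eq:end}
d_i\geq\delta_{b_i}(g_i)\geq\sqrt{w_i}\,\delta_b(g_i).
\end{equation}
If $\ip{x}{\phi_i}\geq-1$, then $\phi_i$ is unsaturated at both $x$ and $y$. In that case $g_i=2T$ and $d_i=2b_i\tanh T=\delta_{b_i}(2T)$. If $\ip{x}{\phi_i}<-1$, we use $c_i\geq-b_i\sinh q_i-\cosh q_i$ to get
\[
d_i\geq\ip{y}{\phi_i}+1=\frac{b_i\sinh T+c_i+\cosh T}{\cosh T}\geq\delta_{b_i}(g_i).
\]
The second inequality in \eqref{eq:end} holds because $b_i\geq\sqrt{w_i}\,b$, $1\geq\sqrt{w_i}$, and both brackets in \eqref{eq:delta} are non-negative.

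Now set
\[
h_R(t)=\min\Big\{1,\sum_{i\in R}w_i\one_{[q_i,T]}(t)\Big\},\qquad G_R=\int_{-T}^Th_R(t)\,dt.
\]
Order $R$ so that $q_i$ is non-decreasing, and let $w_i'=\min\{w_i,(1-\sum_{j<i}w_j)_+\}$, where the sum runs over the predecessors of $i$ in $R$. Then $\sum_{i\in R}w_i'\leq1$ and $h_R=\sum_{i\in R}w_i'\one_{[q_i,T]}$, so $G_R=\sum_{i\in R}w_i'g_i$. Since $\chi(0)=0$, Jensen's inequality and \eqref{eq:end} yield
\[
\sum_{i\in R}d_i^2\geq\sum_{i\in R}w_i'\chi(g_i)\geq\chi(G_R).
\]
The substitution $(x,y,\phi_i,t)\mapsto(y,x,-\phi_i,-t)$ preserves $b_i$ and $d_i$, and it turns the condition $\ip{x}{\phi_i}\geq-1$ into $\ip{y}{\phi_i}\leq1$. So the same argument gives $\sum_{i\in L}d_i^2\geq\chi(G_L)$, where $G_L$ is the integral over $[-T,T]$ of
\[
h_L(t)=\min\Big\{1,\sum_{i\in L}w_i\one_{[-T,\max J_i]}(t)\Big\}.
\]

By \eqref{eq:cover}, we have $h_R+h_L+\sum_{i\in I^\Delta(x,y)}w_i\one_{J_i}\geq1$ on $[-T,T]$. Integrating and using \eqref{eq:cross}, we get $G_R+G_L\geq2(T-k\tau)$. As $\chi$ is convex and non-decreasing,
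\[
\|S(x)-S(y)\|^2\geq4k+\chi(G_R)+\chi(G_L)\geq4k+2\chi\big((T-k\tau)_+\big).\qedhere
\]
\end{proof}

For short arcs we can take $\chi=\delta_b^2$, which loses nothing. For longer arcs $\delta_b^2$ need not be convex, but a piecewise linear $\chi$ is then good enough.

\begin{corollary}\label{cor:lower}
For every $b\geq\max\{a,2\sqrt2\}$,
\begin{equation}\label{eq:lower}
\kappa_L^2\geq\frac{a^2}{b^2}\,F(b).
\end{equation}
In particular, $\kappa_L^2\geq F(a)$.
\end{corollary}

\begin{proof}
Write $b=\coth\tau$, so that $\tau<0.37$. We claim that whenever $x,y\in\BB$ and $T>0$ satisfy \eqref{eq:adm},
\begin{equation}\label{eq:claim}
\|S(x)-S(y)\|^2\geq4F(b)\tanh^2T.
\end{equation}
Since $H$ is convex and $H(2.1)<2.3<1/\tau<H(\tau)$, the assumption on $H$ in Theorem \ref{thm:pair} holds for all $T\leq2.1$.

\emph{Case 1: $T+\tau\leq1.76$.} By Lemma \ref{lem:delta}(ii), we may take $\chi=\delta_b^2$. It is then enough to show that
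\[
D(k):=4k+2\,\delta_b\big((T-k\tau)_+\big)^2\geq4F(b)\tanh^2T
\]
for every integer $k\geq0$. For $k=0$, this follows from $\delta_b(T)\geq b\tanh T$ and $F(b)\leq b^2/2$. Let $k\geq1$. If $T<k\tau$, then
\[
D(k)=4k=4E_b(k,k\tau)\tanh^2(k\tau)\geq4F(b)\tanh^2T.
\]
If $k\tau\leq T\leq(k+2)\tau$, the inequality follows from \eqref{eq:E} and \eqref{eq:F}. If $g=T-k\tau>2\tau$, then the convexity of $\delta_b^2$ gives
\[
\delta_b(g)^2-\delta_b(g-\tau)^2\geq\delta_b(2\tau)^2-\delta_b(\tau)^2\geq\tfrac12\delta_b(2\tau)^2=2.
\]
Thus $D(k)\geq D(k+1)$, and we can increase $k$ until $k\tau\leq T\leq(k+2)\tau$.

\emph{Case 2: $1.76<T+\tau\leq2.1$.} Here $T>1.39>\tau$. By Lemma \ref{lem:delta}(iii), we may take $\chi(g)=(2g/\tau-1)_+$, which gives
\begin{equation}\label{eq:linear}
\|S(x)-S(y)\|^2\geq4k+2\Big(\frac{2(T-k\tau)}{\tau}-1\Big)=\frac4\tau\Big(T-\frac\tau2\Big).
\end{equation}
The function $(t-\frac\tau2)\coth^2t=H(t)-\frac\tau2\coth^2t$ increases for $t\geq t_*$, and $\coth^21.39>1.282$. By Lemma \ref{lem:F},
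\[
\Big(T-\frac\tau2\Big)\coth^2T\geq1.282\Big(1.39-\frac\tau2\Big)\geq1.78-0.64\,\tau\geq\tau F(b).
\]
Together with \eqref{eq:linear}, this gives \eqref{eq:claim}.

\emph{Case 3: $T+\tau>2.1$.} Condition \eqref{eq:adm} remains true when $T$ is decreased. We may therefore apply \eqref{eq:linear} with $2.1-\tau$ in place of $T$. As $\tau<0.37$, we obtain
\[
\|S(x)-S(y)\|^2\geq\frac4\tau(2.1-1.5\,\tau)\geq\frac4\tau(1.78-0.64\,\tau)\geq4F(b).
\]
This completes the proof of \eqref{eq:claim}.

Now let $x,y\in\BB$ with $0<\|x-y\|<2$, and define $T$ by $\tanh T=a\|x-y\|/(2b)$. As $b\geq a$, this is possible and \eqref{eq:adm} holds. Then \eqref{eq:claim} reads
\[
\|S(x)-S(y)\|^2\geq\frac{a^2}{b^2}F(b)\|x-y\|^2.
\]
By continuity, this also holds when $\|x-y\|=2$, which proves \eqref{eq:lower}. If $a\geq2\sqrt2$, the choice $b=a$ gives $\kappa_L^2\geq F(a)$. If $a<2\sqrt2$, the choice $b=2\sqrt2$ gives $\kappa_L^2\geq a^2/2\geq F(a)$.
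\end{proof}

\subsection{Frames with the least stability}

The proof of Theorem \ref{thm:pair} suggests choosing vectors whose unsaturated intervals tile an arc of the unit circle. We first show that such vectors can be completed to a frame with a prescribed value of $A_1$, without separating the endpoints of the arc any further. In this subsection $\gamma(t)=(\tanh t,1/\cosh t)$, and we identify $\RR^2$ with the span of $e_1$ and $e_2$ in $\RR^n$.

\begin{lemma}\label{lem:complete}
Let $n\geq2$, $b>a>0$, $T>0$, $x=\gamma(-T)$ and $y=\gamma(T)$. Let $(\psi_j)$ be finitely many vectors in $\RR^2$ with first coordinate $b$. Suppose that, for some $\varepsilon>0$, at least one $\psi_j$ is unsaturated at each $\gamma(t)$ with $|t|<T+\varepsilon$. Suppose also that exactly one is unsaturated at $\gamma(t_0)$ for some $|t_0|\leq T$. Then there is a finite frame for $\RR^n$ with $A_1=a^2$ and
\[
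\|S(x)-S(y)\|^2=\sum_j\big|\sigma(\ip{x}{\psi_j})-\sigma(\ip{y}{\psi_j})\big|^2.
\]
\end{lemma}

\begin{proof}
We start with $n=2$. Let $K$ be the compact set obtained by removing the points $\pm\gamma(t)$ with $|t|<T+\varepsilon$ from the unit circle. For $z\in K$, the line $\RR z$ misses the segment $[x,y]$. Let $z^\perp$ be a unit vector orthogonal to $z$. If $r$ is large enough, then $\eta_z=\frac12z+rz^\perp$ has a non-zero first coordinate and satisfies $|\ip{p}{\eta_z}|>1$ for all $p\in[x,y]$. In particular, $\eta_z$ gives the same saturated measurement at $x$ and at $y$. As $\ip{z}{\eta_z}=\frac12$, it is unsaturated on a neighborhood of $z$.

Finitely many of these neighborhoods cover $K$. We add the corresponding vectors $\eta_z$ to $(\psi_j)$, repeating each one until the squared first coordinates of its copies sum to at least $b^2$. A vector that is unsaturated at a point $z$ is also unsaturated at $\rho z$ for $|\rho|\leq1$. Hence, at every point of the unit disc, the frame operator $M$ of the unsaturated vectors satisfies $M_{11}\geq b^2$. Also, $\rho\gamma(t_0)\in[x,y]$ for some $0<\rho\leq1$, so every $\eta_z$ is saturated at $\gamma(t_0)$. At this point $M$ has rank one.

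Next we add finitely many multiples of $e_2$, each of norm at most $1$, whose squared norms sum to a number $W\geq0$. They never saturate, and they have the same coefficients at $x$ and $y$. The value of $A_1$ is now the minimum, over the finitely many matrices $M$ above, of the least eigenvalue of $M+We_2e_2^\top$. This is a continuous function of $W$. It vanishes at $W=0$ and tends to $\min_MM_{11}\geq b^2>a^2$ as $W\to\infty$. So $A_1=a^2$ for a suitable $W$.

If $n>2$, we also add, for each $3\leq l\leq n$, multiples of $e_l$ of norm at most $1$ whose squared norms sum to $a^2$. The unsaturated frame operators are then block diagonal, and neither $A_1$ nor $\|S(x)-S(y)\|$ changes.
\end{proof}

\begin{proposition}\label{prop:sharp}
For all $n\geq2$ and $a>0$, the infimum of $\kappa_L^2$ over all finite frames for $\RR^n$ with $A_1=a^2$ equals $F(a)$.
\end{proposition}

\begin{proof}
Denote the infimum by $\nu$. By Corollary \ref{cor:lower}, we have $\nu\geq F(a)$. For the reverse inequality, fix $b>a$ and note that $\|\gamma(T)-\gamma(-T)\|=2\tanh T$.

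First take the two vectors $(b,-1)$ and $(b,1)$. For $t$ near $0$, the first is unsaturated at $\gamma(t)$ exactly when $t\geq0$, and the second exactly when $t\leq0$. Thus Lemma \ref{lem:complete} applies for all small $T>0$. Each of the two vectors contributes $\delta_b(T)^2$, so
\[
\nu\leq\frac{2\,\delta_b(T)^2}{4\tanh^2T}=\frac12\big(b+\tanh(T/2)\big)^2.
\]
Letting $T\to0$ and then $b\to a$ gives $\nu\leq a^2/2$. This settles the case $a\leq1$.

Now let $a>1$ and $b=\coth\tau$. Fix $k\geq1$ and $0\leq s<2$, and put $T=(k+s)\tau$, $x=\gamma(-T)$ and $y=\gamma(T)$. For $0\leq j\leq k+1$, define
\[
\psi_j=\Big(b,\,-\frac{\sinh\mu_j}{\sinh\tau}\Big),\qquad\mu_j=(2j-k-1)\tau.
\]
By Lemma \ref{lem:strip}, $\psi_j$ is unsaturated at $\gamma(t)$ exactly when $|t-\mu_j|\leq\tau$. These intervals tile $[-(k+2)\tau,(k+2)\tau]$, so Lemma \ref{lem:complete} applies.

For $1\leq j\leq k$, the interval lies in $[-T,T]$. Thus $\ip{x}{\psi_j}\leq-1$ and $\ip{y}{\psi_j}\geq1$, and $\psi_j$ contributes $4$. The vector $\psi_{k+1}$ satisfies $\ip{x}{\psi_{k+1}}<-1$ and is unsaturated at $y$. By \eqref{eq:strip} and \eqref{eq:delta2}, it contributes
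\[
(\ip{y}{\psi_{k+1}}+1)^2=\delta_b(T-k\tau)^2.
\]
By symmetry, so does $\psi_0$. It follows from \eqref{eq:E} that $\nu\leq E_b(k,(k+s)\tau)$. The right side is continuous in $(b,s)$, so the inequality persists for $b=a$ and all $0\leq s\leq2$. Hence $\nu\leq F(a)$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
After scaling to $\lambda=1$, parts (i) and (ii) are Corollary \ref{cor:lower} and Proposition \ref{prop:sharp}. Taking the infimum over frames in \eqref{eq:lower} gives
\begin{equation}\label{eq:mono}
\frac{F(a)}{a^2}\geq\frac{F(b)}{b^2}\quad\text{whenever }b\geq\max\{a,2\sqrt2\}.
\end{equation}
With $b=2\sqrt2$, this shows that $F(a)=a^2/2$ for $a\leq2\sqrt2$. For $a=3$ we have $e^{2\tau}=2$, and
\[
F(3)\leq E_3(2,3\tau)=2\Big(\frac97\Big)^2+\frac12\Big(\frac97+3-2\sqrt2\Big)^2<4.37<\frac92.
\]
By \eqref{eq:mono}, it follows that $F(b)<b^2/2$ for all $b\geq3$. The remaining statements of (iii) follow from Lemma \ref{lem:F}, since $1/\tau<\coth\tau$.
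\end{proof}

The restriction $n\geq2$ in (ii) is necessary. For $n=1$, the frame elements that are unsaturated at $x=1$ are unsaturated on the whole ball, so $\kappa_L=\sqrt{A_\lambda}$.

The frames in Proposition \ref{prop:sharp} may contain vectors of very different lengths. Identical sensors correspond to vectors of equal length, as in \cite{AFRT}. Theorem 1(i) applies to such frames, but our construction does not decide whether it is sharp for them.

\begin{problem}
Given $n\geq2$, $A>0$ and $0<\lambda<1$, determine the infimum of $\kappa_L$ over all finite frames of unit vectors for $\RR^n$ with $A_\lambda\geq A$.
\end{problem}

\begin{thebibliography}{9}

\bibitem{AFRT}
P.~Abdalla, D.~Freeman, J.~P.~G.~Ramos, and M.~A.~Taylor.
On sharp stable recovery from clipped and folded measurements.
arXiv:2506.20054, 2025.

\bibitem{AFGJR}
W.~Alharbi, D.~Freeman, D.~Ghoreishi, B.~Johnson, and N.~L.~Randrianarivony.
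Declipping and the recovery of vectors from saturated measurements.
arXiv:2402.03237, 2024.

\bibitem{FL}
S.~Foucart and J.~Li.
Sparse recovery from inaccurate saturated measurements.
\emph{Acta Appl. Math.}, 158, 2018.

\bibitem{FN}
S.~Foucart and T.~Needham.
Sparse recovery from saturated measurements.
\emph{Inf. Inference}, 6, 2017.

\bibitem{FH}
D.~Freeman and D.~Haider.
Optimal lower Lipschitz bounds for ReLU layers, saturation, and phase retrieval.
arXiv:2502.09898, 2025.

\bibitem{LBDB}
J.~N.~Laska, P.~T.~Boufounos, M.~A.~Davenport, and R.~G.~Baraniuk.
Democracy in action: Quantization, saturation, and compressive sensing.
\emph{Appl. Comput. Harmon. Anal.}, 31, 2011.

\bibitem{PKLDH}
M.~Puthawala, K.~Kothari, M.~Lassas, I.~Dokmani\'c, and M.~de~Hoop.
Globally injective ReLU networks.
\emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{V}
W.~Verreault.
Plank theorems and their applications: a survey.
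arXiv:2203.05540, 2022.

\end{thebibliography}
\end{document}
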